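# PAC-Bayesian Policy Evaluation with Optimal Dependence on the Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

PAC-Bayesian bounds certify the error of a learned value function whether or not the prior and the function class are correct. The bound of Fard, Pineau and Szepesvári does this through the Bellman residual, whose variance term can be estimated by sampling transitions twice. Even with infinite data, it can overstate the squared error by a factor of $(1+\gamma)^2/(1-\gamma)^2$. This paper shows that one double-sampled trajectory yields a bound with factor $1/(1-\gamma^2)$, and that this constant is optimal. The Kullback-Leibler term enters at rate $1/n$, and the required sample size is linear, rather than quartic, in the effective horizon. We give matching lower bounds for these rates. If the second samples are continued for $m$ steps, the optimal factor is exactly $1/(1-\gamma^{2m})$.

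## 1 Introduction

Prior knowledge can speed up reinforcement learning (RL), but it can also be wrong, and the learner never observes the true values that would reveal this. PAC-Bayesian bounds (McAllester, 1999; Catoni, 2007) suit this situation. They are computed from data, hold for all posteriors at once, and remain correct under a misleading prior. Their usefulness depends on how far they lie above the true error.

Fard et al. (2011) gave such a bound for the mean squared error of a value function on a general state space. It contains a conditional variance, which must be known or estimated, for example by double sampling. Their argument passes through the Bellman residual, which can be a poor indicator of value error (Fujimoto et al., 2022). This step puts a factor $(1-\gamma)^{-2}$ in front of both the empirical term and the deviation term.

Later work has kept this step or bounded something else. Duan et al. (2021) use double samples to estimate the Bellman error, and Tasdighi et al. (2024) give a PAC-Bayesian bound on a Bellman error. Zitouni et al. (2026) obtain good horizon dependence for the scalar expected return of a policy, which does not control the error of a value function. The guarantees of Mou et al. (2020), Liu et al. (2025) and van der Laan et al. (2026) either assume realizability or involve the unknown error of the best function in the class. Sajed et al. (2018) do estimate the value error, using many long rollouts from every evaluation state.

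This paper uses the second samples in a different way: to bound the variance of the *return* from below. Subtracting this from the Monte Carlo regression loss gives a PAC-Bayesian bound whose limit is never above that of Fard et al. (2011), and is within a factor $1/(1-\gamma^2)$ of the truth. At $\gamma=0.9$, the worst-case factor falls from 361 to about 5.3. We prove that the new factor is optimal. We also prove that the earlier factor cannot be improved if either the trajectory or the second samples are taken away.

## 2 Background and Notation

Fix a policy $\pi$ in a Markov decision process with state space $\mathcal X$ and discount $\gamma\in[0,1)$. Let $P^\pi(\cdot|x)$ be the joint law of the reward and next state $(R,X')$, and let $P$ be the resulting state kernel. Write $\rho$ for its stationary distribution, $V^\pi$ for the value function and $B^\pi$ for the Bellman operator. With $\|\cdot\|$ the $L^2(\rho)$ norm, the error of $V$ is
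$$\varepsilon^2(V)=\|V-V^\pi\|^2 .$$
We say that the *mixing time* is at most the integer $\tau\ge1$ if $|P^\tau(E|x)-\rho(E)|\le1/16$ for all states $x$ and measurable sets $E$.

Let $\mathcal F$ be a class of functions with $(V,x)\mapsto V(x)$ measurable, and let $\mu_0$ be a prior on it. We write $\mu Z=\int Z\,d\mu$, and $K(\mu)$ for the Kullback-Leibler divergence of $\mu$ from $\mu_0$.

Rewards and functions are bounded, and we choose units so that
$$|R|\le(1-\gamma)/2,\qquad |V|\le1/2\quad(V\in\mathcal F).$$
If originally $|V|\le V_{\max}$ and $|R|\le(1-\gamma)V_{\max}$, squared errors are converted back by multiplying by $4V_{\max}^2$.

Let $\mathcal R_n$ be the mean squared temporal difference over $n$ transitions, and let $\Gamma_\pi(V)=\mathbb E\operatorname{Var}[R+\gamma V(X')|X]$ with $X\sim\rho$. Theorem 3 of Fard et al. (2011) states that with probability $1-\delta$, for all $\mu$,
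$$\mu\varepsilon^2\le\frac1{(1-\gamma)^2}\left\{\mu\mathcal R_n-\mu\Gamma_\pi+O\left(\sqrt{\frac{K(\mu)+\log(n/\delta)}n}\right)\right\},\tag{1}$$
where the hidden constant depends on the mixing of the chain. For fixed $\mu$ with $K(\mu)<\infty$, the right side tends to the $\mu$-average of $\|B^\pi V-V\|^2/(1-\gamma)^2$.

Our sample is a trajectory $X_1,R_1,\dots,R_n,X_{n+1}$ with $X_1\sim\rho$, together with a *twin* $(\tilde R_t,\tilde X_{t+1})$ of each transition. Given the trajectory, the twins are independent with laws $P^\pi(\cdot|X_t)$. Let $\mathcal H_t$ be generated by $X_1$ and the transitions and twins with index below $t$. Define
$$N=(1-\gamma^2)n,\qquad G_t=\sum_{s=t}^n\gamma^{s-t}R_s,$$
$$D_t(W)=R_t+\gamma W(X_{t+1})-\tilde R_t-\gamma W(\tilde X_{t+1}).$$

## 3 A general PAC-Bayes bound for returns

The returns $G_t$ overlap, so their weighted sums are not sums of martingale differences. The following result controls such sums without using mixing or stationarity. Call $d_t$ *antisymmetric* if it is a bounded measurable function of the $t$-th transition and its twin that changes sign when the two are exchanged.

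**Theorem 1.** *Let $c_t$ be $\mathcal H_t$-measurable with $|c_t|\le\frac25(1-\gamma)$, and let $d_t$ be antisymmetric. Then $\mathbb E e^Z\le2$ for each of*
$$Z=\sum_{t=1}^n c_t\big(G_t-V^\pi(X_t)\big)-\frac1{4(1-\gamma)}\sum_{t=1}^nc_t^2,\tag{2}$$
$$Z=\sum_{t=1}^n d_t\big(G_t-\tfrac12D_t(V^\pi)\big)-4\sum_{t=1}^nd_t^2.\tag{3}$$
*If the weights are uniformly bounded and depend measurably on $V\in\mathcal F$, then for either choice and any $\ell>0$, with probability at least $1-2e^{-\ell}$, $\mu Z\le K(\mu)+\ell$ for all $\mu$.*

The key feature of (3) is that it does not involve the horizon, although each $G_t$ depends on the whole future. The proof, given in the appendix, follows the special-function method of Burkholder (1984). The last statement is the usual change of measure.

## 4 Application to RL

Define two empirical functionals:
$$L_n(V)=\frac1n\sum_{t=1}^n\big(G_t-V(X_t)\big)^2,\qquad S_n(W)=\frac1N\sum_{t=1}^n\Big(2D_t(W)G_t-\tfrac12D_t(W)^2\Big).$$

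As $n\to\infty$, $\mathbb EL_n(V)$ tends to $\varepsilon^2(V)+\sigma^2$, where $\sigma^2=\Gamma_\pi(V^\pi)/(1-\gamma^2)$ is the average conditional variance of the return (Sobel, 1982; Sutton and Barto, 2018, Section 11.6). So we need a lower bound on $\sigma^2$.

Put $T_W=R+\gamma W(X')$. The limit of $(1-\gamma^2)\mathbb ES_n(W)$ is $2\mathbb E\operatorname{Cov}[T_W,T_{V^\pi}|X]-\mathbb E\operatorname{Var}[T_W|X]$. Completing the square gives $\mathbb ES_n(W)\to\sigma^2-v(W)$, where
$$v(W)=\frac{\gamma^2}{1-\gamma^2}\,\mathbb E\operatorname{Var}\big[(V^\pi-W)(X')\,\big|\,X\big]\ge0 .$$
Thus every $W$, however inaccurate, gives a lower bound. The idea of bounding a conditional variance from below with a working model and resampled copies underlies the floodgate method of Zhang and Janson (2020).

The limiting mean of $L_n(V)-S_n(V)$ is $\varepsilon^2(V)+v(V)$, and
$$\varepsilon^2(V)+v(V)\le\min\left\{\frac{\varepsilon^2(V)}{1-\gamma^2},\ \frac{\|B^\pi V-V\|^2}{(1-\gamma)^2}\right\}.\tag{4}$$
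To see this, let $u=V^\pi-V$ and $b=u-\gamma Pu=B^\pi V-V$. By stationarity, $(1-\gamma^2)(\varepsilon^2+v)=\|u\|^2-\gamma^2\|Pu\|^2=\langle b,u+\gamma Pu\rangle$. The middle expression is at most $\|u\|^2$. The last is at most $(1+\gamma)\|b\|\|u\|$, and $\|u\|\le\|b\|/(1-\gamma)$.

There is no need to take $W=V$. We use the best lower bound that the prior supports, and denote its population cost by $A$:
$$\hat\sigma^2=\sup_\nu\Big\{\nu S_n-\frac{32K(\nu)}N\Big\}=\frac{32}N\log\mu_0e^{NS_n/32},\qquad A=\inf_\nu\Big\{\nu v+\frac{32K(\nu)}N\Big\}.$$

Write $L^*=L_n(V^\pi)\in[0,1]$ and $S^*=S_n(V^\pi)$. The next lemma, proved in the appendix, is the finite-sample form of these calculations.

**Lemma 2.** *Fix $\alpha\in(0,\frac15]$, $\beta\in(0,\frac12]$ and $\ell\ge1$. With probability at least $1-18e^{-\ell}$, the following hold for all $\mu$:*
$$\mu L_n-L^*\ge(1-\alpha)^2\mu\varepsilon^2-\Big(\frac2N+\frac{4\tau}n\Big)\frac{K(\mu)+\ell}\alpha,\tag{5}$$
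$$\mu L_n-L^*\le(1+\alpha)^2\mu\varepsilon^2+\Big(\frac2N+\frac{5\tau}n\Big)\frac{K(\mu)+\ell}\alpha,\tag{6}$$
$$|L^*-S^*|\le\beta S^*+\frac{33\ell}{\beta N},\tag{7}$$
$$\hat\sigma^2-S^*\le\frac{32\ell}N,\tag{8}$$
$$S^*-\hat\sigma^2\le\min\Big\{(1+\alpha)^3A+\frac{41\tau\ell}{\alpha N},\ (1+\alpha)e^\ell A+\frac{32\ell}{\alpha N}\Big\}.\tag{9}$$

The unobservable $L^*$ and $S^*$ cancel when these inequalities are chained, which gives our main result.

**Theorem 3.** *Let the mixing time be at most $\tau$. Fix $\mu_0$, $\alpha\in(0,\frac15]$, $\beta\in(0,\frac12]$ and $\delta\in(0,1)$. Put $\ell=\log(20/\delta)$ and*
$$U(\mu)=\frac1{(1-\alpha)^2}\left\{\mu L_n-(1-\beta)\hat\sigma^2+\Big(\frac2N+\frac{4\tau}n\Big)\frac{K(\mu)+\ell}\alpha+\frac{41\ell}{\beta N}\right\}.$$
*With probability at least $1-\delta$, for all $\mu$, with $\bar V_\mu=\int V\,d\mu(V)$,*
$$\|\bar V_\mu-V^\pi\|^2\le\mu\varepsilon^2\le U(\mu),\tag{10}$$
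*and*
$$U(\mu)\le(1+9\alpha)(\mu\varepsilon^2+A)+15\Big(\frac1N+\frac\tau n\Big)\frac{K(\mu)+\ell}\alpha+4\beta L^*+\frac{116\ell}{\beta N}+\frac{65\tau\ell}{\alpha N}.\tag{11}$$
*The last term of (11) can be deleted if $A$ is replaced by $20A/\delta$. Moreover,*
$$\mu\varepsilon^2+A\le\frac{\mu\varepsilon^2}{1-\gamma^2}+\frac{32K(\mu)}N.\tag{12}$$

*Proof.* Work on the event of Lemma 2. By (7), (8) and $32\beta(1-\beta)\le8$, we have $L^*\ge(1-\beta)\hat\sigma^2-41\ell/(\beta N)$. Together with (5), this gives $\mu\varepsilon^2\le U(\mu)$. The other inequality in (10) is Jensen's.

Inequality (7) also gives $(1-\beta)S^*\ge(1-2\beta)L^*-33\ell/(\beta N)$. Hence
$$L^*-(1-\beta)\hat\sigma^2\le2\beta L^*+\frac{33\ell}{\beta N}+(S^*-\hat\sigma^2)_+ .$$
Add (6) and apply either bound in (9). Both versions of (11) follow, since $(1+\alpha)^3/(1-\alpha)^2\le1+9\alpha$ and $(1-\alpha)^{-2}\le25/16$. For (12), take $\nu=\mu$ in the definition of $A$ and use (4). □

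The bound $U$ consists of a fit to the observed returns, a variance correction and a penalty for leaving the prior. Unlike in (1), the correction is empirical and is the same for every posterior.

Nothing is assumed about how well $\mathcal F$ approximates $V^\pi$. If the prior does charge every $L^2(\rho)$ neighborhood of $V^\pi$, then $A\to0$. With $\alpha=\beta=n^{-1/2}$, the bound then converges in probability to the exact error of every fixed posterior with finite divergence, including poor ones (let $\delta\to0$ slowly).

For fixed $\delta$, the choice $\alpha=1/5$, $\beta=\min\{1/2,N^{-1/2}\}$ gives
$$U(\mu)=O\left(\frac{\mu\varepsilon^2}{1-\gamma}+\frac1{\sqrt{(1-\gamma)n}}+\Big(\frac1{1-\gamma}+\tau\Big)\frac{K(\mu)+1}n\right).\tag{13}$$
The square-root term contains neither the divergence nor the mixing time. In (1) it contains both, and scales as $1/\sqrt{(1-\gamma)^4n}$.

### 4.1 Longer twins

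The $n$ extra transitions can also be spent on *twins of length $m$*, where $m$ divides $n$. These are independent $m$-step rollouts from $X_1,X_{m+1},X_{2m+1},\dots$

**Corollary 4.** *For $n\ge25$, twins of length $m$ yield a bound $U_m$ such that, with probability at least $1-\delta$, for all $\mu$,*
$$\mu\varepsilon^2\le U_m(\mu)\le\frac{\mu\varepsilon^2}{1-\gamma^{2m}}+C_{\gamma,m,\tau}\frac{K(\mu)+\log(20/\delta)}{\sqrt n}.$$

*Proof.* Observe the chain every $m$ steps, with reward $\sum_{j<m}\gamma^jR_{t+j}$ and discount $\gamma^m$. This process satisfies our normalization and has the same $V^\pi$ and $\rho$. Apply Theorem 3 with $(\gamma^m,n/m,\lceil\tau/m\rceil)$ in place of $(\gamma,n,\tau)$, and with $\alpha=\beta=n^{-1/2}$. □

For $m=\lceil1/(1-\gamma)\rceil$, the factor is below $1.16$, while the effective sample size $(1-\gamma^{2m})n/m$ is still at least $N/5$.

### 4.2 Evaluating the bound

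Inequality (10) remains true if $\hat\sigma^2$ is replaced by $\nu S_n-32K(\nu)/N$ for any data-dependent $\nu$, so the supremum need not be computed exactly. For linearly parametrized classes, $L_n$ and $-S_n$ are convex quadratics in the parameter. One can choose $(\alpha,\beta)$ from a finite grid after seeing the data by dividing $\delta$ by the size of the grid.

The only property of the dynamics that must be supplied is $\tau$. In the proof of (10), it serves only to pass from the visited states to $\rho$. For the error on the visited states, $\varepsilon_n^2(V)=\frac1n\sum_t(V-V^\pi)^2(X_t)$, the same proof gives $\mu\varepsilon_n^2\le U(\mu)$ with $\tau$ set to zero, for every chain and every initial state.

## 5 Lower Bounds

We now compare $U$ with all other procedures. A *certificate* is a possibly randomized rule that computes numbers $U'(\mu)$ from the sample. It may depend on $\mathcal X,\mathcal F,\mu_0,\gamma,\tau,n$ and $\delta$. It is *valid* if, for every normalized process with mixing time at most $\tau$, with probability at least $1-\delta$ we have $\mu\varepsilon^2\le U'(\mu)$ for all $\mu$. When $\mathcal F$ has one element we write simply $U'$.

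Throughout this section $\delta\le1/32$. The examples use finite state spaces whose size may grow with $n$, so they embed in any infinite state space.

Given $V$, the *reduced sample* keeps the rewards and replaces each state $x$ by $V(x)$. The next lemma, proved in the appendix, says that on a large state space a certificate can be made to see nothing more. It is a birthday-paradox argument, of the kind used by Mou et al. (2020).

**Lemma 5.** *Take two processes on a finite set, with mixing times at most $\tau$, in which $V$ has errors $\varepsilon_0^2,\varepsilon_1^2$ and the reduced sample has laws $Q_0,Q_1$. There is a finite state space and a one-element class on it with the following property. For every valid certificate $U'$ there is a randomized event $E$ of the reduced sample with $Q_1(E)\le3\delta/2$, and a process with mixing time at most $\tau$ and error $\varepsilon_0^2$ on which*
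$$\mathbb P(U'<\varepsilon_1^2)\le Q_0(E)+\delta/2.$$

### 5.1 Case Study: Hidden Signs

Say that a sampling scheme *forces the factor* $\kappa$ if, for every $\kappa'<\kappa$, there are $\tau$ and $\varepsilon_0>0$ for which the following holds. For every $n$ there is a state space and a one-element class such that every valid certificate has $U'\ge\kappa'\varepsilon_0^2$, with probability at least $1-2\delta$, on some process with error $\varepsilon_0^2$ and mixing time at most $\tau$. Since $\varepsilon_0$ and $\tau$ do not depend on $n$, no vanishing additive term can account for this gap.

**Theorem 6.**

*(a) A trajectory with twins of length $m$ forces the factor $1/(1-\gamma^{2m})$.*

*(b) A trajectory without twins forces the factor $(1+\gamma)^2/(1-\gamma)^2$, even when $\operatorname{Var}[R+\gamma V(X')|X=x]$ is known for all $x$ and $V\in\mathcal F$. So do $n$ independent states from $\rho$ with two transitions each.*

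*Proof.* Take $V=0$. By Lemma 5, it suffices to find pairs of processes with $Q_0=Q_1$ whose error ratio approaches the stated factor.

(a) Fix $k\ge m$. The states are words $w\in\{\pm1\}^k$, with reward $(1-\gamma)w_1/2$. In the process $\mathcal C_j$, the next word is $(w_2,\dots,w_j)$ followed by $k-j+1$ fresh fair signs. The stationary law is uniform and the mixing time is at most $k$. Also $V^\pi(w)=\frac{1-\gamma}2\sum_{i\le j}\gamma^{i-1}w_i$, so
$$\varepsilon^2(0)=\frac{(1-\gamma)^2}4\cdot\frac{1-\gamma^{2j}}{1-\gamma^2}.$$
In both $\mathcal C_m$ and $\mathcal C_k$, the rewards on the trajectory have independent fair signs, and each twin repeats the corresponding $m$ rewards. So the reduced samples have the same law. The error ratio is $(1-\gamma^{2k})/(1-\gamma^{2m})$, and we let $k\to\infty$.

(b) Fix $\theta\in(0,1)$. The state is a sign $s$. The reward is $(1-\gamma)b/2$, where $b$ is a sign with mean $\theta s$. If $b=s$, set $s^\circ=-s$ with probability $\theta/(1+\theta)$. In all other cases set $s^\circ=s$. The next state is $\eta s^\circ$, with $\eta=-1$ in process 0 and $\eta=1$ in process 1.

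If $s$ is fair, then $b$ is fair and
$$\mathbb P(b=s^\circ=1)=\mathbb P(b=s^\circ=-1)=\frac12\cdot\frac{1+\theta}2\cdot\frac1{1+\theta}=\frac14.$$
So $b$ and $s^\circ$ are independent fair signs. By induction, the rewards along a trajectory have independent fair signs in both processes. The law of the reward given the state does not depend on $\eta$, so the reduced samples also agree for independent double-sampled states. The conditional variance is the same constant in both processes, and it is unchanged by the construction in Lemma 5.

Finally, $\mathbb E[s^\circ|s]=(1-\theta)s$. Hence both chains mix, and
$$V^\pi(s)=\frac{(1-\gamma)\theta s}{2\,(1-\eta\gamma(1-\theta))}.$$
The error ratio is $\big(\frac{1+\gamma(1-\theta)}{1-\gamma(1-\theta)}\big)^2$, and we let $\theta\to0$. □

Part (a) shows that the factors in (12) and Corollary 4 are exact. Part (b) shows that the worst-case factor of (1) is optimal for the information that (1) uses.

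### 5.2 Case Study: Slow Chains

The remaining terms of (13) are needed even to certify $V^\pi$ itself. The proof, in the appendix, uses chains that stay in each state for a long time.

**Theorem 7.** *There are universal constants $c,C>0$ such that the following holds for a trajectory with one-step twins, when $\gamma\ge1/2$ and $\tau\ge C/(1-\gamma)$.*

*(a) If $N\ge\log(1/\delta)$, there is a one-element class for which every valid certificate has $U'\ge c\sqrt{\log(1/\delta)/N}$.*

*(b) For each integer $1\le k\le n/\tau$, there is a class of $2^k$ functions, with uniform prior, for which every valid certificate has $U'(\mu)\ge c\tau K(\mu)/n$ at the point mass $\mu$ on $V^\pi$.*

*Each inequality holds with probability at least $1/2$ on some process with mixing time at most $\tau$ and $V^\pi\in\mathcal F$.*

## 6 Discussion

We have determined how tightly the error of a value function can be certified from a double-sampled trajectory. The optimal factor is $1/(1-\gamma^2)$. For fixed confidence, $\gamma\ge1/2$ and $\tau\ge C/(1-\gamma)$, the additive terms in (13) are also optimal up to constants.

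The same number $1/(1-\gamma^2)$ is the worst-case approximation factor of linear temporal difference learning (Tsitsiklis and Van Roy, 1997; Mou et al., 2020). That result compares one estimator with an unknown best approximation. Theorem 3 gives an observable bound on the error of every posterior over an arbitrary bounded class.

The method needs second samples along a trajectory, and by Theorem 6(b) a known variance cannot replace them. We have not optimized the numerical constants or tested the bound empirically. We also do not know the best joint dependence on $\tau$ and $\delta$ in (11). Off-policy samples and adaptively placed twins are natural next questions.

## 7 Appendix

Unmarked sums run over $1\le t\le n$. Put $G_{n+1}=0$ and
$$y_t=V^\pi(X_t),\qquad T_t=R_t+\gamma y_{t+1},\qquad\xi_t=T_t-y_t,\qquad\zeta_t=G_t-y_t,$$
so that $\zeta_t=\xi_t+\gamma\zeta_{t+1}$. For the twins, put $\tilde T_t=\tilde R_t+\gamma V^\pi(\tilde X_{t+1})$ and $\tilde\xi_t=\tilde T_t-y_t$. Let $D_t^*=T_t-\tilde T_t$ and $\bar G_t=G_t-D_t^*/2$.

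The variables $y_t,T_t,\tilde T_t,G_t$ lie in $[-\frac12,\frac12]$. Given $\mathcal H_t$, the $t$-th transition and its twin are i.i.d., and $T_t$ has mean $y_t$. We often use $e^x\le1+x+x^2$ for $x\le1$.

### 7.1 Proof of Theorem 1

**The sum (2).** Let $z_0=0$ and $z_t=\gamma z_{t-1}+c_t$, so that $|z_t|\le2/5$. Summation by parts gives
$$\sum c_t\zeta_t=\sum z_t\xi_t+\gamma z_n\zeta_{n+1}\le\sum z_t\xi_t+\tfrac15 .$$

Let $q(x)=\frac14-x^2$. For $|z|\le2/5$, the function $x\mapsto e^{zx+z^2q(x)}$ is concave on $[-\frac12,\frac12]$, because its second derivative has the sign of $z^2[(1-2zx)^2-2]$. Therefore
$$\mathbb E\big[e^{z_t\xi_t+z_t^2q(T_t)}\,\big|\,\mathcal H_t\big]\le e^{z_t^2q(y_t)}.$$

Convexity gives $z_t^2\le\gamma z_{t-1}^2+c_t^2/(1-\gamma)$. Concavity of $q$, with $q(R_{t-1}/(1-\gamma))\ge0$, gives $\gamma q(y_t)\le q(T_{t-1})$. Hence
$$z_t^2q(y_t)\le z_{t-1}^2q(T_{t-1})+\frac{c_t^2}{4(1-\gamma)},$$
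where the first term on the right is absent for $t=1$. It follows that
$$\exp\Big\{z_t^2q(T_t)+\sum_{s\le t}\Big(z_s\xi_s-\frac{c_s^2}{4(1-\gamma)}\Big)\Big\}$$
is a supermartingale starting at 1. Since $q(T_n)\ge0$, we get $\mathbb Ee^Z\le e^{1/5}\le2$.

**The sum (3).** For $z\in\mathbb R$ and $|y|\le\frac12$, define
$$\Phi(z,y)=y^2+(1-y^2)\cosh z+y\sinh z.$$
This function is concave in $y$. In $z$, it is the moment generating function of a variable with mean $y$ that takes the values $0,\pm1$ with probabilities $y^2,(1-y^2\pm y)/2$. We need three further properties.

First, since $|\sinh z|\le\cosh z$ and $\frac34-y^2-|y|\ge0$,
$$\Phi(z,y)-\tfrac14(1+\cosh z)\ge(\tfrac34-y^2-|y|)\cosh z+y^2-\tfrac14\ge\tfrac12-|y|\ge0.\tag{14}$$

Second, for $|r|\le\frac12$, Jensen's inequality, the AM-GM inequality and concavity give
$$e^{(1-\gamma)zr}\,\Phi(\gamma z,y)\le\Phi(z,r)^{1-\gamma}\Phi(z,y)^\gamma\le\Phi\big(z,(1-\gamma)r+\gamma y\big).\tag{15}$$

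Third, for all real $z,d$ and $|x|+|h|\le\frac12$,
$$\tfrac12\big[\Phi(z+d,x+h)+\Phi(z-d,x-h)\big]\le e^{dh+4d^2}\,\Phi(z,x).\tag{16}$$
To prove (16), put $\Phi_0=\Phi(z,x)$, $\kappa=\cosh z-1$, $\theta=\tanh d$ and $w=x^2\kappa-3x\sinh z$. The left side equals
$$x^2+h^2+\big[(1-x^2-h^2)\cosh z+x\sinh z\big]\cosh d+h(\cosh z-2x\sinh z)\sinh d.$$
Since $\cosh d\ge1$ and $\cosh z-2x\sinh z=\Phi_0+w$, this is at most
$$\big[\Phi_0(1+h\theta)+h\theta w-h^2\kappa\big]\cosh d.$$
We have $\kappa\le|\sinh z|$, and $\sinh^2z=\kappa(1+\cosh z)\le4\kappa\Phi_0$ by (14). So $|w|\le\frac74|\sinh z|\le\frac72\sqrt{\kappa\Phi_0}$, and completing the square gives $h\theta w-h^2\kappa\le\frac{49}{16}\theta^2\Phi_0$. Now use $\cosh d\le e^{d^2/2}$, $|\theta|\le|d|$ and $|\theta-d|\le d^2/2$. The left side of (16) is at most $\Phi_0\exp\{dh+(\frac12+\frac14+\frac{49}{16})d^2\}$, which proves (16).

Now let $z_1=0$, $z_{t+1}=\gamma(z_t+d_t)$, $h_t=D_t^*/2$, and
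$$M_t=\Phi(z_t,y_t)\exp\sum_{s<t}\big[(z_s+d_s)R_s-d_sh_s-4d_s^2\big].$$
By (15),
$$\frac{M_{t+1}}{M_t}\le\frac{\Phi(z_t+d_t,T_t)\,e^{-d_th_t-4d_t^2}}{\Phi(z_t,y_t)}.$$
Exchanging the transition with its twin preserves their law given $\mathcal H_t$. It negates $d_t$ and $h_t$, and fixes $x_t=(T_t+\tilde T_t)/2$. Averaging over this exchange and using (16), the conditional mean of the numerator is at most $\mathbb E[\Phi(z_t,x_t)|\mathcal H_t]\le\Phi(z_t,y_t)$. Hence $\mathbb EM_{n+1}\le M_1=1$.

Finally, $\sum(z_t+d_t)R_t=\sum d_tG_t$, and $\Phi\ge\frac12$ by (14). So $e^Z\le2M_{n+1}$.

**Change of measure.** For bounded $Z$, the Donsker-Varadhan formula states that $\log\mu_0e^Z=\sup_\mu\{\mu Z-K(\mu)\}$. The last claim follows from Markov's inequality applied to $\mu_0e^Z$. □

### 7.2 Proof of Lemma 2

We first record a Bernstein-type bound for Markov chains. Bounds of this kind, and the operator method behind them, are known (Lezaud, 1998; Paulin, 2015). We include a proof of the form we need.

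**Lemma 8.** *For measurable $f:\mathcal X\to[0,1]$, $\alpha\in(0,1]$ and either sign,*
$$\mathbb E\exp\Big\{\frac{\alpha}{4\tau}\sum\big[\pm(f(X_t)-\rho f)-\alpha\rho f\big]\Big\}\le1.$$

*Proof.* Let $g=\pm\alpha(f-\rho f)-\alpha^2\rho f$, so that $g\le1$ and $\rho e^g\le1$. Let $Q=P^\tau$. If $\rho h_0=0$, the Cauchy-Schwarz inequality for the measure $|Q(\cdot|x)-\rho|$ gives $(Qh_0)^2\le\frac18(Qh_0^2+\rho h_0^2)$. Thus $\|Qh_0\|\le\|h_0\|/2$.

Write any $h\in L^2(\rho)$ as $a+h_0$ with $a=\rho h$. Put $r=Qh_0$ and $w=e^{g/2}-1\le1$. Using $\rho r=0$ and $2awr\le a^2w^2/2+2r^2$,
$$\|e^{g/4}Qh\|^2=\rho\big[(1+w)(a+r)^2\big]\le a^2\big[1+\rho(w+w^2/2)\big]+4\|r\|^2\le\|h\|^2,$$
because $w+w^2/2=(e^g-1)/2$. So $h\mapsto e^{g/4}Qh$ has norm at most 1.

For a residue class $J$ of $\{1,\dots,n\}$ modulo $\tau$, it follows that $\mathbb E\exp\{\frac14\sum_{t\in J}g(X_t)\}=\langle1,(e^{g/4}Q)^{|J|}1\rangle\le1$. Averaging over the $\tau$ classes and using convexity of the exponential finishes the proof. □

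**Inequalities (5) and (6).** With $u=V^\pi-V$,
$$L_n(V)-L^*=\varepsilon_n^2(V)+\frac2n\sum u(X_t)\zeta_t.$$
Apply (2) with $c_t=\pm2\alpha(1-\gamma)u(X_t)$, noting that $N\le2(1-\gamma)n$. Apply Lemma 8 with $f=u^2$ and the same change of measure. Outside an event of probability $6e^{-\ell}$, for all $\mu$,
$$|\mu L_n-L^*-\mu\varepsilon_n^2|\le\alpha\mu\varepsilon_n^2+\frac{2(K(\mu)+\ell)}{\alpha N},\qquad|\mu\varepsilon_n^2-\mu\varepsilon^2|\le\alpha\mu\varepsilon^2+\frac{4\tau(K(\mu)+\ell)}{\alpha n}.$$
These imply (5) and (6).

**Inequality (7).** Define
$$f_t=\xi_t(2y_t+\xi_t/2),\qquad\tilde f_t=\tilde\xi_t(2G_t-\xi_t+\tilde\xi_t/2).$$
Expanding with $\gamma\zeta_{t+1}=G_t-T_t$ and $D_t^*=\xi_t-\tilde\xi_t$ gives
$$\zeta_t^2-\gamma^2\zeta_{t+1}^2-2D_t^*G_t+\tfrac12(D_t^*)^2=\tilde f_t-f_t.$$
Summing over $t$,
$$N(L^*-S^*)=\sum(\tilde f_t-f_t)+\gamma^2(\zeta_{n+1}^2-\zeta_1^2),$$
and the last term has absolute value at most 1.

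The second factors of $f_t$ and $\tilde f_t$ equal $\frac32y_t+\frac12T_t$ and $2G_t-T_t+\frac12y_t+\frac12\tilde T_t$. So $|f_t|\le|\xi_t|\le1$ and $|\tilde f_t|\le2|\tilde\xi_t|\le2$. Let $\sigma_t^2=\operatorname{Var}[T_t|X_t]$. For $|\lambda|\le\frac12$,
$$\mathbb E[e^{\lambda\tilde f_t}\,|\,\text{trajectory}]\le e^{(\lambda/2+4\lambda^2)\sigma_t^2},\qquad\mathbb E[e^{-\lambda f_t}\,|\,\mathcal H_t]\le e^{(-\lambda/2+\lambda^2)\sigma_t^2}.$$
Integrating first over the twins and then along the trajectory gives $\mathbb E\exp\{\lambda\sum(\tilde f_t-f_t)-5\lambda^2\sum\sigma_t^2\}\le1$. Take $\lambda=\pm\beta/16$. Outside probability $2e^{-\ell}$,
$$N|L^*-S^*|\le1+\frac{5\beta}{16}\sum\sigma_t^2+\frac{16\ell}\beta.\tag{17}$$

Next, $(D_t^*)^2\in[0,1]$ has conditional mean $2\sigma_t^2$, so $\mathbb E[e^{-(D_t^*)^2}|\mathcal H_t]\le1-2(1-e^{-1})\sigma_t^2\le e^{-5\sigma_t^2/4}$. Outside probability $e^{-\ell}$, therefore, $\frac54\sum\sigma_t^2\le\sum(D_t^*)^2+\ell$.

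Also $NS^*=\sum[2D_t^*\bar G_t+\frac12(D_t^*)^2]$. By (3) with $d_t=-D_t^*/32$, outside probability $2e^{-\ell}$ we have $NS^*\ge\frac14\sum(D_t^*)^2-64\ell$.

Together these give $5\sum\sigma_t^2\le16NS^*+1028\ell$. Substituting into (17) proves (7), since $1+64.25\beta\ell+16\ell/\beta\le33\ell/\beta$.

**Inequality (8).** Put $\Delta_t(W)=D_t^*-D_t(W)$. This is $\gamma$ times the difference of $V^\pi-W$ between $X_{t+1}$ and $\tilde X_{t+1}$, so it is antisymmetric and bounded by 2. Expanding the square,
$$N\big(S^*-S_n(W)\big)=\sum\big[2\Delta_t(W)\bar G_t+\tfrac12\Delta_t(W)^2\big].\tag{18}$$
For $d_t=-\Delta_t(W)/16$, the sum (3) is exactly $N(S_n(W)-S^*)/32$. Integrating over $\mu_0$ gives $\mathbb Ee^{N(\hat\sigma^2-S^*)/32}\le2$. So (8) fails with probability at most $2e^{-\ell}$.

**Inequality (9).** The infimum defining $A$ is attained by the nonrandom distribution $d\nu\propto e^{-Nv/32}d\mu_0$. Put $Y_t=\frac12\nu(\Delta_t^2)\in[0,2]$. Apply (3) with $d_t=\alpha\,\nu\Delta_t/16$, and use $(\nu\Delta_t)^2\le2Y_t$. Outside probability $2e^{-\ell}$,
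$$2\sum(\nu\Delta_t)\bar G_t\le\alpha\sum Y_t+32\ell/\alpha.$$
By (18) and the definition of $\hat\sigma^2$,
$$N(S^*-\hat\sigma^2)\le(1+\alpha)\sum Y_t+32K(\nu)+32\ell/\alpha.\tag{19}$$

We have $\mathbb E[Y_t|\mathcal H_t]=f(X_t)$, where
$$f(x)=\gamma^2\int\operatorname{Var}[(V^\pi-W)(X')|X=x]\,d\nu(W)\in[0,1],\qquad n\rho f=N\nu v.$$
By Markov's inequality, $\sum Y_t\le e^\ell N\nu v$ outside probability $e^{-\ell}$. With (19), this gives the second bound in (9).

For the first bound, $\mathbb E[e^{\alpha Y_t/2}|\mathcal H_t]\le e^{\alpha(1+\alpha)f(X_t)/2}$. Using this and Lemma 8, outside probability $2e^{-\ell}$,
$$\sum Y_t\le(1+\alpha)\sum f(X_t)+\frac{2\ell}\alpha,\qquad\sum f(X_t)\le(1+\alpha)N\nu v+\frac{4\tau\ell}\alpha.$$
Substitute into (19) and use $32+2(1+\alpha)+4(1+\alpha)^2\tau\le41\tau$.

The failure probabilities add up to $(6+5+2+5)e^{-\ell}=18e^{-\ell}$. □

### 7.3 Proof of Lemma 5

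Each of our sampling schemes records at most $3n$ states. Attach to every state a tag in $\{1,\dots,M\}$, drawn uniformly and afresh whenever a state is generated, where $M\ge9n^2/\delta$. Extend $V$ by ignoring the tag. Then rename the tagged states by a uniformly random permutation that preserves $V$. Every renamed process has the same error and mixing time as the original.

The recorded tags are distinct with probability at least $1-\delta/2$, independently of the untagged sample. On this event, given the reduced sample, the recorded names are uniform draws without replacement from the prescribed level sets of $V$. This conditional law is the same for both processes.

Given a reduced sample, generate names from this law, run the certificate, and let $E$ be the event that its output is below $\varepsilon_1^2$. For $i=0,1$, $Q_i(E)$ is within $\delta/2$ of the average of $\mathbb P(U'<\varepsilon_1^2)$ over the renamings of process $i$. For $i=1$, validity bounds this average by $\delta$. For $i=0$, choose a renaming whose probability is at most the average. □

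### 7.4 Proof of Theorem 7

**Part (a).** There are two waiting states, indexed by $s=\pm1$, with reward 0. There are two paying states, indexed by $b=\pm1$, with reward $(1-\gamma)b/2$. At each step the chain jumps with probability $p=(1-\gamma)/2$ and otherwise stays. A jump from waiting state $s$ leads to paying state $b$ with probability $(1+\theta sb)/2$. A jump from a paying state leads to a uniform waiting state.

The stationary law is uniform. In $\lceil2/p\rceil$ steps, the events of exactly one jump and of exactly two jumps each have probability bounded below by a universal constant. From any start, one of them leaves the chain in a uniform waiting state. So the mixing time is at most $C/(1-\gamma)$.

The Bellman equation gives value $b/(2+\gamma)$ at paying states and $\gamma\theta s/(2+\gamma)^2$ at waiting states. Let process 0 have $\theta=0$, and let $V$ be its value function. Let process 1 have $\theta=\tanh\phi$, where $\phi^4=\ell'/(8N)$ and $\ell'=\log(1/(2\delta))\ge4\log2$. Since $\phi\le1$, we have $\theta\ge3\phi/4$. Thus $\varepsilon_0^2=0$ and
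$$\varepsilon_1^2=\frac{\gamma^2\theta^2}{2(2+\gamma)^4}\ge\frac{\theta^2}{320}\ge c\sqrt{\frac{\log(1/\delta)}N}.$$

The reduced sample hides $s$. The value $V(X_1)$ and the pattern of jumps, including those of the twins, have the same law in both processes. Given these, what remains is the destination signs of the jumps out of waiting states. They are independent across waiting periods.

Consider a waiting period with $j$ such jumps, whose signs sum to $B$. Its likelihood ratio is $\cosh(\phi B)/\cosh^j\phi$. Under process 0, $\mathbb EB^2=j$ and $\mathbb EB^4\le3j^2$. Since $x^2/2-x^4/12\le\log\cosh x\le x^2/2$, the period contributes at most $\phi^4j^2/4$ to $\mathrm{KL}(Q_0\|Q_1)$.

A full waiting period has geometric length with mean $1/p$. The number $J$ of twin jumps in it has $\mathbb EJ=1$ and $\mathbb EJ(J-1)\le2$. As $j\le1+J$, we get $\mathbb Ej^2\le6$, conditionally on the history at the start of the period. The expected number of periods starting by time $n$ is at most $(1+np)/2\le3N/4$. Hence
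$$\mathrm{KL}(Q_0\|Q_1)\le\tfrac98N\phi^4=\tfrac9{64}\ell'.$$

Let $E$ be the event from Lemma 5, so that $Q_1(E)\le2\delta$. The data processing inequality gives $Q_0(E)\ell'\le\mathrm{KL}(Q_0\|Q_1)+\log2$, so $Q_0(E)\le25/64$. Since $25/64+\delta/2<1/2$, Lemma 5 proves (a).

**Part (b).** Take $C\ge3$, and put $p=3/\tau\le1-\gamma$ and $q=1/(8(1+np))$. The states are $0,\pm1,\dots,\pm k$. Let $\rho(\pm j)=q/2$, with the remaining mass at 0. At each step the state is redrawn from $\rho$ with probability $p$ and otherwise stays. The mixing time is at most $\tau$.

For $s\in\{\pm1\}^k$, let the reward be $\pm(1-\gamma)s_j/2$ at $\pm j$, and 0 at 0. The value function is $V^s(0)=0$ and $V^s(\pm j)=\pm as_j$, where $a=\frac{1-\gamma}{2(1-\gamma+\gamma p)}\in[\frac14,\frac12]$. Let $\mathcal F=\{V^s\}$, so that every point mass has divergence $k\log2$.

Each pair $\pm j$ is visited by $X_1,\dots,X_n$ with probability at most $q(1+np)=1/8$. So with probability at least $3/4$, at least $k/2$ pairs are unvisited. Draw $s$ uniformly, and obtain $s'$ by flipping the signs of the unvisited pairs. On that event,
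$$\|V^{s'}-V^s\|^2\ge4a^2q\cdot\frac k2\ge\frac{k\tau}{256n}.$$
By validity, the certificate at $V^{s'}$ is at least $k\tau/(256n)$ with probability at least $3/4-\delta$.

Given the sample, the unvisited signs are independent and fair. So the sample has the same joint law with $s'$ as with $s$, and the same probability bound holds for the certificate at $V^s$. It therefore holds for some fixed $s$. □
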